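# The δ-Secrecy Capacity Region of the Two-User Gaussian Multiple Access Wire-Tap Channel at All Powers, for a Wire-Tapper at Least 17 dB Weaker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degraded Gaussian multiple access wire-tap channel (GMAC-WT) under collective secrecy constraints. Tekin and Yener found its sum capacity. We determine the entire two-user capacity region, for all power constraints and every secrecy level $\delta\in[0,1]$, when the wire-tapper's relative gain satisfies $h\le 1/50$. Gaussian codebooks with power control are optimal, and at low power the power control cannot in general be omitted. For $K$ users and the same range of $h$, we obtain the exact trade-off between the total rates of two complementary groups. For every $K$ and $h<1$, we also find the perfect-secrecy weighted sum capacity for an explicit cone of weights. The main tool is an extremal inequality that compares arbitrary inputs with Gaussian inputs sent in bursts.

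## I. Introduction

The information-theoretic study of secrecy goes back to Shannon [1]. Wyner, in [2], showed that a noisier channel to the wire-tapper can take the place of a key, and the Gaussian case was solved in [3]. Tekin and Yener, in [4], treated several independent transmitters and a wire-tapper with relative gain $h<1$. They required a fraction $\delta$ of the entropy of every set of messages to remain hidden. For total power $P$, they proved that the sum capacity is

$$\min\Big\{\tfrac12\log(1+P),\ \tfrac1{2\delta}\log\tfrac{1+P}{1+hP}\Big\}. \tag{1}$$

Less is known about the rest of the region. The outer bound of [5] was matched to an inner bound only under a restriction to Gaussian inputs. Ekrem and Ulukus, in [6], gave a multi-letter outer bound for perfect secrecy and approximated the individual-rate constraints within half a bit. Upper bounds for a single message sent with a helper appear in [7], and non-degraded channels were studied in [8]. Xu, Caire and Pan [9], and Xu, Wong and Caire [10], found achievable regions for secret and open messages, and showed that the scheme of [8] needs additional constraints.

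The obstacle to an exact converse is that one user's signal hides another's. We must rule out the possibility that non-Gaussian codebooks hide better. At low power the Gaussian rate expressions are not concave in the powers, so the converse must also be tight for transmission in bursts.

In this paper, we prove such a converse for two users and $h\le1/50$, with no restriction on the powers or on $\delta$ (Theorem 2). Corollary 2.1 extends it to two groups of users. For arbitrary $K$ and $h$, Theorem 9 extends (1) at $\delta=1$ to a cone of weighted sums. We treat only the collective constraints of [4].

The inner bound has the form of [9], [10], with time-sharing added, and the multi-letter bound is in the spirit of [6]. We use the score-function method of Stam and Blachman [11], [12]. Related projection arguments for dependent or overlapping sums appear in [13], [14]. Hermite expansions were used to test the local optimality of Gaussian inputs on interference channels in [15], [16]. The new ingredient here is the global comparison in Theorem 4.

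Regarding notation, vectors are bold, sets are in script, and logarithms are natural. We write $\mathbf N_s$ for noise with i.i.d. $\mathcal N(0,s)$ components, independent of the inputs, and $\|F\|^2=\mathbb EF^2$ for a random variable $F$. A set subscript on a rate, power or signal denotes a sum, as in $\mathbf X_{\mathcal S}=\sum_{k\in\mathcal S}\mathbf X_k$. On a message it denotes a tuple.

## II. System Model and Problem Statement

Each user $k\in\mathcal K=\{1,\dots,K\}$ has a uniform message $W_k$ with $M_k$ values. Using private randomness, it sends $\mathbf X_k\in\mathbb R^n$ with $|\mathbf X_k|^2\le n\bar P_k$, where $\bar P_k>0$. The messages and randomness of different users are independent. After rescaling the wire-tapper's signal, the standard form of [4] is

$$\mathbf Y=\mathbf X_{\mathcal K}+\mathbf N_1,\qquad \mathbf Z=\mathbf X_{\mathcal K}+\mathbf N_b,\qquad b=1/h>1 .$$

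### A. The δ-Secrecy Capacity Region

**Definition 1.** A rate vector $\mathbf R$ is *achievable with $\delta$-secrecy* if there is a sequence of codes with $\frac1n\log M_k\to R_k$, vanishing average error probability, and

$$\liminf_{n\to\infty}\tfrac1nH(W_{\mathcal S}|\mathbf Z)\ge\delta R_{\mathcal S}\quad\text{for all }\mathcal S\subseteq\mathcal K .$$

The closure of the set of such vectors is $\mathcal C(\delta)$.

This is the collective constraint of [4], with the usual vanishing slack.

### B. Preliminary Definitions

A *policy* is a random vector $\boldsymbol\pi\in[0,\infty)^K$ with finitely many values and $\mathbb E\pi_k\le\bar P_k$. It describes a public schedule of powers. The *full-power policy* is the constant $\bar{\mathbf P}$. For a given policy, let

$$C^M_{\mathcal S}=\tfrac12\mathbb E\log(1+\pi_{\mathcal S}),\qquad C^W_{\mathcal S}=\tfrac12\mathbb E\log(1+h\pi_{\mathcal S}),\qquad \tilde C^W_{\mathcal S}=C^W_{\mathcal K}-C^W_{\mathcal S^c}.$$

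The set functions $C^M$ and $C^W$ are submodular, and $\tilde C^W$ is supermodular. For a given code, the corresponding quantities are

$$I^M_{\mathcal S}=\tfrac1nI(\mathbf X_{\mathcal S};\mathbf X_{\mathcal S}+\mathbf N_1),\qquad I^W_{\mathcal S}=\tfrac1nI(\mathbf X_{\mathcal S};\mathbf X_{\mathcal S}+\mathbf N_b).$$

The maximum entropy bound and the converse of [4] give

$$I^M_{\mathcal S}\le C^M_{\mathcal S},\qquad I^W_{\mathcal S}\le C^W_{\mathcal S},\qquad I^M_{\mathcal K}-I^W_{\mathcal K}\le C^M_{\mathcal K}-C^W_{\mathcal K}, \tag{2}$$

with the right-hand sides evaluated at full power.

We need two facts about set functions that vanish at $\emptyset$ [17].

* *Frank's sandwich theorem.* If $L\le F$, with $L$ supermodular and $F$ submodular, then some vector $\mathbf t$ satisfies $L(\mathcal S)\le t_{\mathcal S}\le F(\mathcal S)$ for all $\mathcal S$.
* *The greedy theorem.* For submodular $F$ and any chain of sets, some $\mathbf t$ satisfies $t_{\mathcal S}\le F(\mathcal S)$ for all $\mathcal S$, with equality on the chain.

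## III. Achievable δ-Secrecy Rate Region

Let $\mathcal G(\delta,\boldsymbol\pi)$ be the set of $\mathbf R\ge0$ such that

$$R_{\mathcal S\setminus\mathcal T}+\delta R_{\mathcal T}\le C^M_{\mathcal S}-\tilde C^W_{\mathcal T}\quad\text{for all }\mathcal T\subseteq\mathcal S\subseteq\mathcal K, \tag{3}$$

and let $\mathcal G(\delta)$ be the closure of the union over all policies. For $K=2$, only eight expectations matter, so policies with nine values suffice by Carathéodory's theorem.

**Theorem 1.** For every $K$, $0<h<1$ and $\delta\in[0,1]$, we have $\mathcal G(\delta)\subseteq\mathcal C(\delta)$.

*Proof.* Let $\mathbf R$ satisfy (3). The function

$$L(\mathcal S)=R_{\mathcal S}+\max_{\mathcal T\subseteq\mathcal S}\big[\tilde C^W_{\mathcal T}-(1-\delta)R_{\mathcal T}\big]$$

is supermodular, as one sees by taking the union and intersection of two maximizers. Also $L\le C^M$. The sandwich theorem gives $\mathbf t\ge\mathbf R$ with $\delta R_{\mathcal S}+\tilde C^W_{\mathcal S}\le t_{\mathcal S}\le C^M_{\mathcal S}$.

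Choose a minimal vector $\mathbf r\le\mathbf t-\delta\mathbf R$ with $r_{\mathcal S}\ge\tilde C^W_{\mathcal S}$ for all $\mathcal S$. Every user belongs to a set on which equality holds, and such sets are closed under unions. Hence $r_{\mathcal K}=C^W_{\mathcal K}$ and $0\le r_{\mathcal S}\le C^W_{\mathcal S}$.

**Coding scheme.** Fix $\epsilon>0$ and divide the block into slots according to the law of $\boldsymbol\pi$.

1. User $k$ draws a Gaussian codebook with the scheduled power in each slot.
2. The codeword index consists of three bit strings $V_k,V'_k,U_k$. Their rates are $1-\epsilon$ times $\delta R_k$, $\ t_k-\delta R_k-r_k$ and $r_k$, respectively.
3. The message, of rate $(1-\epsilon)R_k$, fills $V_k$ and as many other bits as needed. The remaining bits are chosen at random.

By the random coding theorem for the Gaussian multiple access channel [18], there are codebooks that meet the power of each slot and have two properties. The receiver decodes all indices, and the wire-tapper could decode $U_{\mathcal K}$ given $(V_{\mathcal K},V'_{\mathcal K})$. Fano's inequality then gives

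$$I(V_{\mathcal K};\mathbf Z)\le I(V_{\mathcal K},V'_{\mathcal K},U_{\mathcal K};\mathbf Z)-I(U_{\mathcal K};\mathbf Z|V_{\mathcal K},V'_{\mathcal K})\le n\epsilon C^W_{\mathcal K}+o(n).$$

Since $H(W_{\mathcal S}|\mathbf Z)\ge H(V_{\mathcal S})-I(V_{\mathcal K};\mathbf Z)$, letting $\epsilon\to0$ slowly completes the proof. ∎

## IV. δ-Secrecy Capacity Region

**Theorem 2.** Let $K=2$ and $0<h\le1/50$. For all $\bar P_1,\bar P_2>0$ and all $\delta\in[0,1]$,

$$\mathcal C(\delta)=\mathcal G(\delta).$$

**Corollary 2.1.** Let $0<h\le1/50$ and $\delta\in[0,1]$, and split $K$ users into nonempty groups $\mathcal S$ and $\mathcal S^c$. Then $\{(R_{\mathcal S},R_{\mathcal S^c}):\mathbf R\in\mathcal C(\delta)\}$ equals the two-user region $\mathcal G(\delta)$ with powers $\bar P_{\mathcal S}$ and $\bar P_{\mathcal S^c}$.

We first derive both statements from an extremal inequality, and then prove that inequality.

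### A. Reduction to an Extremal Inequality

**Lemma 3.** For any $K$ and $h<1$, codes achieving $\mathbf R$ with $\delta$-secrecy satisfy

$$R_{\mathcal S\setminus\mathcal T}+\delta R_{\mathcal T}\le I^M_{\mathcal S}+I^W_{\mathcal T^c}-I^W_{\mathcal K}+o(1)\quad\text{for all }\mathcal T\subseteq\mathcal S .$$

*Proof.* Put $\mathbf A_{\mathcal S}=\mathbf X_{\mathcal S}+\mathbf N_1$. As an observation of $W_{\mathcal S}$, the output $\mathbf Y$ is a degraded version of $\mathbf A_{\mathcal S}$. By Fano's inequality and data processing,

$$H(W_{\mathcal S})-o(n)\le I(W_{\mathcal T},\mathbf X_{\mathcal S\setminus\mathcal T};\mathbf A_{\mathcal S})=nI^M_{\mathcal S}-I(\mathbf X_{\mathcal T};\mathbf A_{\mathcal T}|W_{\mathcal T}).$$

Likewise, as an observation of $\mathbf X_{\mathcal T}$, the output $\mathbf Z$ is a degraded version of $\mathbf A_{\mathcal T}$. Therefore

$$I(W_{\mathcal T};\mathbf Z)=I(\mathbf X_{\mathcal T};\mathbf Z)-I(\mathbf X_{\mathcal T};\mathbf Z|W_{\mathcal T})\ge n(I^W_{\mathcal K}-I^W_{\mathcal T^c})-I(\mathbf X_{\mathcal T};\mathbf A_{\mathcal T}|W_{\mathcal T}).$$

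Subtract the two bounds, and use $H(W_{\mathcal S})-I(W_{\mathcal T};\mathbf Z)=H(W_{\mathcal S\setminus\mathcal T})+H(W_{\mathcal T}|\mathbf Z)$. ∎

For constants $c_1\ge1$ and $c_0,c_2\ge0$, define $\phi(p)=\log\frac{1+p}{1+p/b}$, which is increasing and concave, and

$$f(p_1,p_2)=c_1\log(1+p_1)+c_2\log\Big(1+\frac{p_2}b\Big)+c_0\phi(p_1+p_2)-\log\Big(1+\frac{p_1}{b+p_2}\Big).$$

**Theorem 4.** Let $K=2$, $b\ge50$, $c_1\ge1$ and $c_0,c_2\ge0$. Let $\mathbf X_1,\mathbf X_2\in\mathbb R^n$ be independent and bounded, with $\operatorname{tr}\operatorname{Cov}\mathbf X_k\le n\bar P_k$. Then some policy $\boldsymbol\pi$ satisfies

$$c_1I^M_1+c_2I^W_2+c_0(I^M_{\mathcal K}-I^W_{\mathcal K})-(I^W_{\mathcal K}-I^W_2)\le\tfrac12\mathbb Ef(\boldsymbol\pi). \tag{4}$$

*Proof of Theorem 2, given Theorem 4.* By Theorem 1, only the converse is needed. Let $\mathcal D$ be the set of $(\mathbf r,\mathbf r')\in\mathbb R^2\times\mathbb R^2$ for which some policy satisfies

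$$r_{\mathcal S\setminus\mathcal T}+r'_{\mathcal T}\le C^M_{\mathcal S}-\tilde C^W_{\mathcal T}\quad\text{for all }\mathcal T\subseteq\mathcal S .$$

This set is convex, because policies can be mixed, and it is closed under decreasing coordinates. We show that $(\mathbf R,\delta\mathbf R)$ lies in its closure whenever $\mathbf R$ is achievable.

Fix $\mathbf u,\mathbf v\ge0$. For $x\ge0$, let $\mathcal S_x=\{k:u_k+v_k>x\}$ and $\mathcal T_x=\{k:v_k>x\}$. Lemma 3 gives

$$\mathbf u\cdot\mathbf R+\delta\,\mathbf v\cdot\mathbf R\le\int_0^\infty\big(I^M_{\mathcal S_x}+I^W_{\mathcal T_x^c}-I^W_{\mathcal K}\big)dx+o(1). \tag{5}$$

We claim that for each code, some policy bounds the integral in (5) by

$$\int_0^\infty\big(C^M_{\mathcal S_x}-\tilde C^W_{\mathcal T_x}\big)dx. \tag{6}$$

If every pair $(\mathcal S_x,\mathcal T_x)$ has $\mathcal S_x=\mathcal K$ or $\mathcal T_x=\emptyset$, this follows from (2). Otherwise, after relabeling the users, the pair $(\{1\},\{1\})$ occurs on an interval of positive length. The pairs are nested, so the only others that can contribute are $(\{1\},\emptyset)$, $(\mathcal K,\{1\})$ and $(\mathcal K,\mathcal K)$. The integral is then a positive multiple of the left side of (4), and Theorem 4 proves the claim.

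The greedy theorem gives $\mathbf t$ and $\mathbf t'$ with $t_{\mathcal S}\le C^M_{\mathcal S}$ and $t'_{\mathcal T}\ge\tilde C^W_{\mathcal T}$, with equality on the chains $\{\mathcal S_x\}$ and $\{\mathcal T_x\}$, respectively. The point $(\mathbf t,\mathbf t-\mathbf t')$ lies in $\mathcal D$, and its inner product with $(\mathbf u,\mathbf v)$ equals (6). Hence no hyperplane strictly separates $(\mathbf R,\delta\mathbf R)$ from $\mathcal D$.

Thus $\mathbf R$ satisfies (3), for suitable policies, up to an arbitrarily small additive error. At full power, the right side of (3) is positive for every $\mathcal S\ne\emptyset$. Mixing in the full-power policy with weight $\epsilon$ therefore shows that $(1-\epsilon)\mathbf R\in\mathcal G(\delta)$ for every $\epsilon\in(0,1)$. ∎

*Proof of Corollary 2.1.* The converse above uses the power constraints only through boundedness and the traces of the covariances. It therefore applies with each group regarded as one user.

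For achievability, give each pair $(k,l)\in\mathcal S\times\mathcal S^c$ a fraction $\bar P_k\bar P_l/(\bar P_{\mathcal S}\bar P_{\mathcal S^c})$ of the time. In that slot the pair uses a two-user code with powers $\bar P_{\mathcal S},\bar P_{\mathcal S^c}$. Each power constraint is met, and rates and equivocations add over the independent slots. ∎

### B. Fisher Information in One Direction

Let $\mathbf X$ have mean zero and finite variance. Let $\boldsymbol\rho(s)$ be the score of $\mathbf V=\mathbf X+\mathbf N_s$, that is, the gradient of its log-density evaluated at $\mathbf V$. Put $J(s)=\mathbb E\boldsymbol\rho\boldsymbol\rho^{\mathsf T}$. We use three standard facts.

* **Score identities** [11], [12]. We have $\boldsymbol\rho=-\mathbb E[\mathbf N_s|\mathbf V]/s$ and $\mathbb E\boldsymbol\rho\mathbf V^{\mathsf T}=-I$. If $\mathbf V'$ is independent of $\mathbf V$, the score of $\mathbf V+\mathbf V'$ is $\mathbb E[\boldsymbol\rho|\mathbf V+\mathbf V']$.
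* **De Bruijn's identity** [11]. We have $2I(\mathbf X;\mathbf X+\mathbf N_t)=\int_t^\infty(n/s-\operatorname{tr}J(s))\,ds$.
* **Hermite contraction** [19]. Let $\mathbf G,\mathbf G'$ be jointly Gaussian, with i.i.d. coordinate pairs of correlation $r\ge0$. If $F(\mathbf G)$ has mean zero, then $\|\mathbb E[F|\mathbf G']\|\le r\|F\|$. If $F$ is also uncorrelated with every coordinate of $\mathbf G$, the factor $r$ improves to $r^2$.

Fix a unit vector $\mathbf e$. Put $P=\operatorname{Var}(\mathbf e\cdot\mathbf X)$, $a(s)=\mathbf e\cdot\mathbf V$, $\rho(s)=\mathbf e\cdot\boldsymbol\rho(s)$ and $j(s)=\|\rho(s)\|^2$. Define

$$q(s)=\frac1{j(s)}-s,\quad d(s)=P-q(s),\quad U(s)=a(s)+\frac{\rho(s)}{j(s)},\quad \nu(s)=\big\|\mathbb E[U(s)|\mathbf N_s]\big\|^2,$$

$$\iota(t)=\int_t^\infty\Big(\frac1s-\frac1{s+q(s)}\Big)ds .$$

We think of $q(s)$ as the effective power in direction $\mathbf e$ at noise level $s$. By de Bruijn's identity, the sum of $\iota(t)$ over an orthonormal basis is $2I(\mathbf X;\mathbf X+\mathbf N_t)$. For real $w$ and $s'\ge s$, the score identities give

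$$\|a(s)+w\rho(s)\|^2=d(s)+j(s)\big(w-1/j(s)\big)^2, \tag{7}$$

$$\|a(s')+(w+s'-s)\rho(s')\|\le\|a(s)+w\rho(s)\|. \tag{8}$$

To obtain (8), add independent noise of variance $s'-s$ to $\mathbf V$ and condition on the result.

**Lemma 5.**

(a) The function $q$ is nondecreasing, and $0\le q\le P$. Adding an independent vector to $\mathbf X$ does not decrease $q$.

(b) We have $\nu\le d$ and $P\nu\le dq$.

(c) If $\mathbf e$ is an eigenvector of $J(2)$, then $\mathbb E[U(2)\mathbf N_2]=0$, and $d(s)\ge(4-s^2)\nu(2)$ for $1\le s\le2$.

*Proof.* (a) By (7), $d=\|U\|^2\ge0$, and by (7) and (8), $d$ is nonincreasing. The other statements follow from Jensen's inequality applied to the score identities.

(b) The score identities give $\mathbb E[U\mathbf N_s]=s\mathbf e-sJ\mathbf e/j$. Hence $U$ is orthogonal to $\mathbf e\cdot\mathbf N_s$, and $\mathbb E[U\,\mathbf e\cdot\mathbf X]=\mathbb E[Ua]=d$. Since $\mathbf e\cdot\mathbf X$ is orthogonal to all functions of $\mathbf N_s$, Bessel's inequality gives $\nu+d^2/P\le d$. If $P=0$, then $d=\nu=0$.

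(c) The first statement follows from the formula for $\mathbb E[U\mathbf N_s]$. Write $\mathbf N_2$ as $\mathbf N_s$ plus independent noise, and let $F=\mathbb E[U(2)|\mathbf X,\mathbf N_s]$. This is a function of $\mathbf X+\mathbf N_s$, and

$$\mathbb E[F\mathbf N_s]=\tfrac s2\,\mathbb E[U(2)\mathbf N_2]=0 .$$

Therefore $\mathbb E[F\rho(s)]=0$, and $\mathbb E[FU(s)]=\mathbb E[F\,\mathbf e\cdot\mathbf X]=d(2)$.

Split $U(2)$ into $\mathbb E[U(2)|\mathbf N_2]$ and a remainder. The conditional expectations of the two parts given $(\mathbf X,\mathbf N_s)$ are orthogonal, since the first is a function of $\mathbf N_s$ and the second has zero mean given $\mathbf N_s$. The improved Hermite contraction applies to the first part, with $r^2=s/2$. Thus

$$\|F\|^2\le d(2)-\nu(2)+\tfrac{s^2}4\nu(2).$$

Expanding $\|U(s)-2F\|^2\ge0$ proves the claim. ∎

Now let $\mathbf X_1,\mathbf X_2$ be independent. We center them, which changes no mutual information. Subscripts $1$ and $2$ on the quantities above refer to these vectors. Quantities without a subscript refer to their sum, so that $P=P_1+P_2$.

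**Lemma 6.** Let $0<s_1,s_2\le s$ and $\varepsilon=s_1+s_2-s\ge0$. Put $F_k=a_k(s_k)+w_k\rho_k(s_k)$ for real $w_1,w_2$. Then

$$\|a(s)+(w_1+w_2-\varepsilon)\rho(s)\|^2\le\|F_1\|^2+\|F_2\|^2+\frac{2\varepsilon}{\sqrt{s_1s_2}}\|F_1\|\|F_2\|. \tag{9}$$

If $\mathbf e$ is an eigenvector of $J_1(2)$, then for all $s\ge2$,

$$d(s)\le d_1(2)+d_2(s)+\frac4s\sqrt{\nu_1(2)\nu_2(s)}. \tag{10}$$

*Proof.* Take independent white Gaussian vectors $\mathbf G_0,\mathbf G_1,\mathbf G_2$ with variances $\varepsilon$, $s_1-\varepsilon$ and $s_2-\varepsilon$. Realize the three observations as

$$\mathbf V_k=\mathbf X_k+\mathbf G_0+\mathbf G_k,\qquad \mathbf V=\mathbf V_1+\mathbf V_2-\mathbf G_0 .$$

The score identities give $\mathbb E[F_1+F_2|\mathbf V]=a(s)+(w_1+w_2-\varepsilon)\rho(s)$. So the left side of (9) is at most $\|F_1+F_2\|^2$.

Given the noises, $F_1$ and $F_2$ are independent. Hence $\mathbb EF_1F_2=\mathbb E\bar F_1\bar F_2$, where $\bar F_k=\mathbb E[F_k|\mathbf G_0+\mathbf G_k]$. Hermite contraction with $r=\varepsilon/\sqrt{s_1s_2}$ gives (9).

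For (10), take $s_1=2$, $s_2=s$ and $w_k=1/j_k(s_k)$. By Lemma 5(c), the improved factor $r^2=2/s$ applies to $\bar F_1$. Now use (7). ∎

### C. Proof of Theorem 4

Define

$$\Lambda(\mathbf e)=c_1\iota_1(1)+c_2\iota_2(b)+c_0[\iota(1)-\iota(b)]-[\iota(b)-\iota_2(b)].$$

The average of $\Lambda$ over an orthonormal basis is twice the left side of (4). We choose a basis of eigenvectors of $J_1(2)$. It suffices to find, for each basis vector, a finitely valued $\boldsymbol\pi\ge0$ with

$$\mathbb E\pi_k\le P_k\quad(k=1,2),\qquad \Lambda\le\mathbb Ef(\boldsymbol\pi). \tag{11}$$

The uniform mixture of these $n$ laws is then the required policy. Lemmas 7 and 8 together establish (11) for every value of $P_1$.

**Lemma 7.** Let $b>1$ and let $\mathbf e$ be any unit vector. If $(b-2)P_1\ge1$ or $c_0\ge(b-1)^{-2}$, then $\Lambda\le f(P_1,P_2)$.

*Proof.* Put $x=1+P_1$, $y=b+P_2$, $z=b+P$ and $v=1+P$. Let $\Gamma(s)=(s+P)j(s)-1\ge0$. Then $\|a+(s+P)\rho\|^2=(s+P)\Gamma(s)$, and

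$$\Delta(t):=\log\Big(1+\frac Pt\Big)-\iota(t)=\int_0^\infty\Gamma\big(t+\kappa(t+P)\big)\frac{d\kappa}{1+\kappa}.$$

Define $\Gamma_k$ and $\Delta_k$ in the same way. Then

$$f(P_1,P_2)-\Lambda=c_1\Delta_1(1)+(c_2+1)\Delta_2(b)+c_0[\Delta(1)-\Delta(b)]-\Delta(b). \tag{12}$$

Inequality (8) gives $z\Gamma(b+\kappa z)\le v\Gamma(1+\kappa v)$. Hence $z\Delta(b)\le v\Delta(1)$, and

$$\Delta(1)-\Delta(b)\ge(b-1)\Delta(b)/z\ge0. \tag{13}$$

Next apply (9) with $s_1=1+\kappa x$, $s_2=b+\kappa y$, $s=b+\kappa z$ and $w_k=s_k+P_k$. Here $\varepsilon=1+\kappa$ and $\varepsilon^2/(s_1s_2)\le1/b$. Suppressing the arguments, we get

$$z\Gamma\le x\Gamma_1+y\Gamma_2+2\sqrt{xy\Gamma_1\Gamma_2/b}\le(z+\eta)(\Gamma_1+\Gamma_2)$$

for every $\eta\ge0$ that satisfies

$$(y-1+\eta)(P_1+\eta)\ge(1+P_1)y/b. \tag{14}$$

Integrating over $\kappa$ gives

$$\Delta(b)-\Delta_1(1)-\Delta_2(b)\le\eta\Delta(b)/z. \tag{15}$$

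Note that $y-1\ge(b-1)y/b$. If $(b-2)P_1\ge1$, then (14) holds with $\eta=0$, so (12) is nonnegative.

For any $P_1$, (14) holds with $\eta=1/(b-1)$. Indeed, $(y-1)\eta\ge y/b$, and $y-1+\eta-y/b\ge b-2+\eta>0$. By (13) and (15), the expression (12) is then nonnegative whenever $c_0\ge(b-1)^{-2}$. ∎

In the remaining case, non-Gaussian inputs may do better than Gaussian inputs of constant power. We bound their advantage and construct a burst that gains at least as much.

**Lemma 8.** Let $b\ge50$ and $P_1\le1/48$, and let $\mathbf e$ be an eigenvector of $J_1(2)$. Then (11) holds for some $\boldsymbol\pi$ with at most two values.

*Proof.* Define $p_1,p_2,\sigma$ by

$$\iota_1(1)=\log(1+p_1),\qquad\iota_2(b)=\log(1+p_2/b),\qquad\iota(b)=\log(1+\sigma/b).$$

By Lemma 5(a), $0\le p_k\le P_k$ and $\max\{p_2,q(b)\}\le\sigma\le P$. Since $q\le\sigma$ on $[1,b]$, we have $\iota(1)-\iota(b)\le\phi(\sigma)$.

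If $\sigma\ge p_1+p_2$, choose constants $\pi_k\in[p_k,P_k]$ with sum $\sigma$. Then $\Lambda\le f(\boldsymbol\pi)$, and we are done. From now on assume $\sigma<p_1+p_2$. In particular, $P_1>0$.

**Step 1: A baseline power for user 2.** For $T\ge b$, define $\theta_T\in[0,P_2]$ by

$$\int_T^\infty\frac{q_2(s)-\theta_T}{(s+\theta_T)^2}\,ds=0. \tag{16}$$

If $q_2\equiv0$, then $\theta_T=0$. Otherwise (16) reads

$$\frac{T+\theta}\theta\int_T^\infty\frac{q_2(s)}{(s+\theta)^2}\,ds=1 .$$

The left side is jointly continuous and strictly decreasing in $\theta$. It tends to infinity as $\theta\to0$ and is at most $1$ at $\theta=P_2$. So $\theta_T$ exists, is unique, and is continuous in $T$.

Since $q_2$ is nondecreasing, every tail of the integral (16) for $T=b$ is nonnegative. This gives $\theta_T\ge\theta_b$. Integrating

$$\frac1{s+\theta_b}-\frac1{s+q_2}\le\frac{q_2-\theta_b}{(s+\theta_b)^2}$$

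over $[b,\infty)$ gives $\theta_b\ge p_2$.

Write $\theta=\theta_T$, $y=T+\theta$, $D=P_2-\theta$ and $\gamma=1+P_1\le49/48$. Define

$$g(x)=c_1\log(1+x)+c_2\log(1+\theta/b)+c_0\phi(x+\theta),$$

$$m=g'(P_1)\ge\frac1\gamma,\qquad \zeta=\frac{bD}{2mTy^2}.$$

The quantity $\zeta$ is continuous in $T$ and tends to $0$ as $T\to\infty$. We can therefore fix $T$ so that

$$\text{either }\ T=b\ \text{ and }\ \zeta\le P_1,\qquad\text{or }\ \zeta=P_1. \tag{17}$$

Because $p_2\le\theta$ and $\sigma<p_1+\theta$, we have

$$\Lambda\le g(p_1)-L,\qquad L=\int_b^\infty\Big(\frac1{s+q_2(s)}-\frac1{s+q(s)}\Big)ds. \tag{18}$$

**Step 2: A lower bound on the leakage $L$.** Let

$$\omega(s)=d_1(2)+\frac4s\sqrt{\nu_1(2)\nu_2(s)},\qquad k(u)=\frac1{u(u+P_1)}.$$

By (10) and Lemma 5(a), $q-q_2\ge(P_1-\omega)^+$. So the integrand of $L$ is at least $(P_1-\omega)^+k(s+q_2)$.

For $s\ge T$, put $u=s+\theta$ and $\xi=(\theta-q_2(s))/u<1$, and define

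$$\tilde k(s)=\begin{cases}(1+\xi)k(u),&\xi\ge0,\\ k(s+q_2(s)),&\xi<0.\end{cases}$$

For $\xi\ge0$ we have $k(s+q_2)=k((1-\xi)u)\ge k(u)/(1-\xi)\ge\tilde k$. Hence

$$L\ge P_1\int_T^\infty\tilde k\,ds-\int_T^\infty\omega\tilde k\,ds. \tag{19}$$

We claim that

$$P_1\int_T^\infty\tilde k\,ds\ge P_1\int_T^\infty k(u)\,ds=\log(1+P_1/y). \tag{20}$$

This is immediate if $q_2$ never exceeds $\theta$. Otherwise let $s_*=\inf\{s\ge T:q_2(s)>\theta\}$ and $u_*=s_*+\theta$. By (16),

$$M:=\int_T^{s_*}\frac{\theta-q_2}{u^2}\,ds=\int_{s_*}^\infty\frac{q_2-\theta}{u^2}\,ds .$$

On $[T,s_*]$, the integral of $\tilde k-k(u)=(\theta-q_2)/(u^2(u+P_1))$ is at least $M/(u_*+P_1)$. On $[s_*,\infty)$,

$$\int_{s_*}^\infty(k(u)-\tilde k)\,ds\le\int_{s_*}^\infty(-k'(u))(q_2-\theta)\,ds\le u_*k(u_*)M=\frac M{u_*+P_1}.$$

The first inequality uses the convexity of $k$. The second is Chebyshev's integral inequality for the probability measure $u_*u^{-2}ds$. It applies because $-u^2k'(u)=(2u+P_1)/(u+P_1)^2$ is decreasing and $q_2$ is nondecreasing. This proves (20).

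To bound the last term of (19), note that $\tilde k\le(1+\xi^+)/u^2\le2/u^2$. Where $\xi\ge0$, Lemma 5(b) gives

$$\nu_2\le d_2\,\frac{s+q_2}{s+P_2}\le(1-\xi)d_2 .$$

Since $(1+\xi)^2(1-\xi)\le32/27$ on $[0,1]$, we have $\tilde k^2\nu_2\le\frac{32}{27}d_2/u^4$ for all $s\ge T$. Also $\int_T^\infty d_2u^{-2}ds=D/y$ by (16), and $\int_T^\infty s^{-2}u^{-2}ds\le1/(Ty^2)$. The Cauchy–Schwarz inequality now gives

$$L\ge\log\Big(1+\frac{P_1}y\Big)-\frac{4\Theta}y-4\sqrt{\frac{32\,\Theta D}{27\,Ty^3}},\qquad\Theta=\max\{\nu_1(2),\,d_1(2)/2\}. \tag{21}$$

**Step 3: The cost of $\Theta$ at the receiver.** By Lemma 5(a) and (c), $d_1(s)\ge\max\{d_1(2),(4-s^2)\nu_1(2)\}$ on $[1,2]$. Hence

$$P_1-p_1\ge\log\frac{1+P_1}{1+p_1}=\int_1^\infty\frac{d_1(s)\,ds}{(s+q_1(s))(s+P_1)}\ge\frac1{\gamma^2}\int_1^2\frac{d_1(s)}{s^2}\,ds\ge\frac\Theta{\gamma^2}.$$

By concavity, $g(p_1)\le g(P_1)-m\Theta/\gamma^2$. Moreover, $4\Theta/y\le4\gamma m\Theta/b$, and

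$$\gamma^{-2}-4\gamma/b\ge0.959-0.082>7/8 .$$

Combining these bounds with (18) and (21), and then maximizing over $\Theta\ge0$, we obtain

$$\Lambda-g(P_1)+\log\Big(1+\frac{P_1}y\Big)\le4\sqrt{\frac{32\,\Theta D}{27\,Ty^3}}-\frac78m\Theta\le\frac{5.5\,D}{mTy^3}=\frac{11\,\zeta}{by}\le0.22\,\frac\zeta y. \tag{22}$$

**Step 4: A Gaussian burst.** If $D=0$, then $\zeta=0$, so $T=b$ by (17). In that case (22) says $\Lambda\le f(P_1,P_2)$.

Otherwise set $\ell=y+T-b$ and $\tau=\min\{1,D/\ell\}$. Since $y\ge b$, we have $\ell\le Ty/b$. Let $B$ be a Bernoulli variable with mean $\tau$, and put

$$\pi_1=P_1-\zeta+\zeta B/\tau,\qquad\pi_2=\theta+\ell B .$$

These powers are nonnegative, and

$$\mathbb E\pi_1=P_1,\qquad\mathbb E\pi_2\le P_2,\qquad\operatorname{Var}\pi_1\le\frac{\zeta^2\ell}D\le\frac\zeta{2my}.$$

For $x\ge0$, each term of

$$g'(x)=\frac{c_1}{1+x}+\frac{c_0(b-1)}{(1+\theta+x)(b+\theta+x)}$$

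decreases at relative rate at most $1+1/b\le1.02$. Thus $-g''(x)\le1.02\,g'(0)\le1.02\,e^{1.02/48}m\le1.05\,m$. Taylor's theorem gives

$$\mathbb Eg(\pi_1)\ge g(P_1)-0.2625\,\zeta/y. \tag{23}$$

When $B=1$, we have $b+\pi_2=2y$. In either case of (17),

$$\mathbb E\frac{\pi_1}{b+\pi_2}\le\frac{P_1-\zeta}{b+\theta}+\frac\zeta{2y}=\frac{P_1-\zeta/2}y .$$

By the concavity of the logarithm,

$$\mathbb E\log\Big(1+\frac{\pi_1}{b+\pi_2}\Big)\le\log\Big(1+\frac{P_1}y\Big)-\frac\zeta{2(y+P_1)}\le\log\Big(1+\frac{P_1}y\Big)-0.49\,\frac\zeta y. \tag{24}$$

Finally, $\pi_2\ge\theta$ implies $f(\boldsymbol\pi)\ge g(\pi_1)-\log(1+\pi_1/(b+\pi_2))$. From (22)–(24),

$$\mathbb Ef(\boldsymbol\pi)\ge g(P_1)-\log(1+P_1/y)+0.2275\,\zeta/y\ge\Lambda .$$

This proves (11). ∎

For $b\ge50$, either $P_1\le1/48$ or $(b-2)P_1\ge1$. This completes the proof of Theorem 4, and hence of Theorem 2.

### D. Weighted Sum Capacity for Any Number of Users

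Lemma 7 holds for every $h<1$, and it gives a further extension of (1).

**Theorem 9.** Let $\delta=1$ and $0<h<1$, with arbitrary $K$ and powers. Suppose the weights $\mathbf w\ge0$ satisfy

$$w_{\min}\ge\Big(\frac h{1-h}\Big)^2(w_{\max}-w_{\min}).$$

Then the maximum of $\mathbf w\cdot\mathbf R$ over $\mathcal C(1)$ equals its maximum over the polytope $\mathcal G(1,\bar{\mathbf P})$.

*Proof.* Equal weights are covered by [4]. Otherwise put $c=w_{\min}/(w_{\max}-w_{\min})\ge(b-1)^{-2}$. Let $G(\mathcal S)=C^M_{\mathcal S}-\tilde C^W_{\mathcal S}$ at full power. This function is nonnegative and submodular, and the polytope is $\{\mathbf R\ge0:R_{\mathcal S}\le G(\mathcal S)\text{ for all }\mathcal S\}$.

Take $(c_0,c_1,c_2)=(c,1,0)$. Then $f$ is nondecreasing in both arguments, and it is also concave. To see the latter, use the notation of Lemma 7, in which $x^2+y^2\le z^2+1$. The negative of the second derivative of $f$ in direction $(\alpha_1,\alpha_2)$ is at least

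$$(\alpha_1+\alpha_2)^2\Big[\frac1{x^2+y^2}-\frac1{z^2}+c\Big(\frac1{v^2}-\frac1{z^2}\Big)\Big]\ge(\alpha_1+\alpha_2)^2\,\frac{c(b-1)^2-1}{z^4}\ge0 .$$

Apply Lemma 7 to $\mathbf X_{\mathcal S}$ and $\mathbf X_{\mathcal S^c}$, and average over a basis. With Lemma 3 and Jensen's inequality, every achievable $\mathbf R$ satisfies

$$R_{\mathcal S}+cR_{\mathcal K}\le\tfrac12f(\bar P_{\mathcal S},\bar P_{\mathcal S^c})=G(\mathcal S)+cG(\mathcal K). \tag{25}$$

Dualizing the constraint $\mathbf R\ge0$ and using the greedy theorem, the maximum over the polytope equals $\int_0^\infty G(\mathcal S_t)\,dt$, where $\mathcal S_t=\{k:w'_k>t\}$ for some $\mathbf w'\ge\mathbf w$. Since $\mathcal S_t=\mathcal K$ for $t<w_{\min}$, inequality (25) gives

$$\mathbf w\cdot\mathbf R\le\int_0^{w_{\max}}R_{\mathcal S_t}\,dt=\int_{w_{\min}}^{w_{\max}}(R_{\mathcal S_t}+cR_{\mathcal K})\,dt\le\int_0^\infty G(\mathcal S_t)\,dt .$$

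Theorem 1 gives achievability. ∎

## V. Examples and Observations

*Power control is needed.* Take $K=2$ and $\delta=1$, fix $h$ and $\bar P_2$, and let $\bar P_1\to0$. Over the convex hull of the constant-power regions and the TDMA region of [4], the largest ratio $R_1/\bar P_1$ is asymptotically at most

$$\tfrac12\Big(1-\frac1{b+\bar P_2}\Big).$$

Now let both users transmit together for a fraction $\tau=\sqrt{\bar P_1}$ of the time, with powers $\bar P_k/\tau$. The sum constraint in (3) is of order $\tau$, and the constraint on $R_1$ alone is $(\frac12+o(1))\tau^2$. Hence $R_1/\bar P_1\to\frac12$, the same limit as without a wire-tapper. The capacity region is therefore strictly larger than that convex hull for small $\bar P_1$.

*The mixed constraints in (3) are needed.* For two users and any $h<1$, Lemma 3 and (2) give

$$R_1+\delta R_2\le C^M_{\mathcal K}-C^W_{\mathcal K}+C^W_1$$

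at full power. Consider the example $\bar P_1=10$, $\bar P_2=5$, $h=0.1$, $\delta=0.5$ of [4]. The right side is $\frac14\log163.84$. At the corner $(\frac12\log11,\frac12\log\frac{16}{11})$ of the ordinary multiple access region, the left side is $\frac14\log176$. This corner is therefore not achievable, although it lies in the region stated in Theorem 2 of the arXiv version of [4]. The corresponding gap in [8] was identified in [9]. The sum capacity (1) is unaffected.

## VI. Conclusions

For $h\le1/50$, we have found the collective $\delta$-secrecy capacity region of the two-user degraded GMAC-WT at all powers and secrecy levels. In this range, whatever the users gain from non-Gaussian signals can also be gained by Gaussian signals sent in coordinated bursts.

The number $50$ comes from comparing (22) with (23) and (24), and we do not claim that it is a true threshold. We have not determined the full region for $h>1/50$, for three or more users, or under the individual secrecy constraints of [4]. With more users, our argument would need a single basis that diagonalizes several Fisher information matrices, and such a basis need not exist.
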